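\documentclass[preprint,12pt]{elsarticle}
\biboptions{numbers,sort&compress}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{defi}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\step[1]{\par\smallskip\noindent\textit{Step #1.}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\CR}{CR}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{On the global attractors of large cross-coupled Rulkov networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the $N$-neuron cross-coupling of Rulkov maps proposed by Disca, in which the neurons interact through one scalar mean field with positive weights. We prove that large heterogeneous networks of this type can be given arbitrary global dynamics, up to an iterate and an arbitrarily small error. Fix a smooth map with a compact trapping region, an accuracy, and any interval in $(0,1)$ for the rates of the slow variables. Then there are a total coupling strength and a distribution of neuron parameters such that, almost surely, every sufficiently large network drawn from it has a periodic box with two properties: its first return map is $C^r$-close to the given map, extended by zero, and it captures Lebesgue-almost every orbit of the whole phase space. This persists under small changes of all parameters. Hence every hyperbolic attractor of a smooth diffeomorphism occurs, up to an iterate, as the attractor of almost every orbit of such a network. In particular, there are global strange attractors with any number of positive Lyapunov exponents, whose Kaplan--Yorke dimension is non-integer and equals the Hausdorff dimension of the unique physical measure. The size, coupling strength and heterogeneity of the network depend on the target and are not estimated; the case of two neurons is not covered.
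\end{abstract}

\begin{keyword}
coupled Rulkov neural maps \sep mean-field coupling \sep global strange attractor \sep SRB measure \sep Kaplan--Yorke dimension
\MSC[2020]{37C70; 37D20; 37D45; 37N25; 39A33}
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec_intro}
Map-based neurons make it possible to simulate large populations at low cost \cite{Ibarz}. One of the most studied is the map of Rulkov \cite{Rulkov},
\begin{equation}\label{mapR}
\begin{cases}
x_{n+1}=\alpha f(x_n)+y_n\\
y_{n+1}=y_n-\mu(x_n-\sigma)\,,
\end{cases}
\qquad f(x)=\frac1{1+x^2}\,,
\end{equation}
where $\mu$ is the rate of the slow variable and $\sigma$ plays the role of an external current.

Disca \cite{Disca} recently introduced a \emph{cross-coupling} of these maps, in which each neuron receives the nonlinear term of the other in place of its own. His analytical work concerns two identical neurons, and aims to pass a snap-back repeller of \eqref{mapR}, such as that of \cite{GeCao}, to the coupled system. This gives chaos on a Cantor set, which typical orbits may never approach. His simulations suggest much more: a \emph{global} strange attractor, reached from random initial conditions, with non-integer Kaplan--Yorke dimension. He closes by proposing a version of the coupling for many neurons. We know of no proof of a global strange attractor for any of these systems. The difficulty is that one must control almost every orbit of the phase space, and in particular exclude all stable periodic orbits.

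In this work we show that the many-neuron model has global strange attractors, and indeed that it has all hyperbolic ones, up to an iterate. The main result, Theorem \ref{theo_main}, says that any smooth map with a compact trapping region can be approximated by the first return map of a box that captures almost every orbit of the network. The synaptic weights may all be equal, the other parameters may be drawn independently from one distribution, and the rates may be confined to any interval, for instance near the classical value $0.001$. The price is that the network is large, and that the total coupling and the spread of the currents depend on the target. We do not settle the question for two neurons.

The prototype of such a statement is Smale's construction of competing species with arbitrary dynamics on an attracting simplex \cite{Smale}. Realization theorems are also known for recurrent networks and for other dissipative systems \cite{Funahashi,Vakulenko}, and for the infinite-size limit of mean-field coupled chaotic maps \cite{Wormell}. There one is free to design the interaction functions, a connectivity matrix or the units. Here the units are given and they all receive one scalar signal, apart from their own small contribution to it. For heterogeneous globally coupled maps, low-dimensional collective chaos was observed numerically in \cite{Shibata}. We borrow from Turaev \cite{Turaev} the use of rescaled iterates and the idea of building a map as a long composition of elementary ones. Our linear lemma belongs to the theory of periodic output feedback \cite{Aeyels,Artstein}, and our use of superposed translates of one function is familiar from neural approximation \cite{Cybenko}. What is added is a way for the network to schedule the composition by itself, with control of all its orbits, uniformly in $N$.

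Section \ref{sec_model} presents the network and its reduction to populations. Section \ref{sec_theo} states and proves the main theorem. Section \ref{sec_attr} derives the global strange attractors and their dimension, and Section \ref{sec_concl} lists open questions. The linear lemma is proved in \ref{sec_app}.

\section{Cross-coupled populations of Rulkov maps}\label{sec_model}
The network proposed in \cite{Disca} is the map $T\colon\R^{2N}\to\R^{2N}$ given by
\begin{equation}\label{mapN}
\begin{cases}
x_j'=\sum_{i\ne j}\alpha_i f(x_i)+y_j\\
y_j'=y_j-\mu_j(x_j-\sigma_j)\,,
\end{cases}\qquad j=1,\dots,N\,,
\end{equation}
where primes denote the next iterate, $\alpha_j>0$, $\mu_j\in(0,1)$ and $\sigma_j\in\R$. For a constant $C$, to be chosen later, put $u_j=x_j-\sigma_j$ and $v_j=y_j-\sigma_j+C$. Then
\begin{equation}\label{mapU}
\begin{cases}
u_j'=v_j-C+\sum_{i}\alpha_i f(u_i+\sigma_i)-\alpha_jf(u_j+\sigma_j)\\
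v_j'=v_j-\mu_ju_j\,.
\end{cases}
\end{equation}
When the individual weights are small, neurons with the same rate obey almost the same stable linear recursion with the same input. They therefore synchronize in the variables $(u,v)$, whatever their currents are. This suggests the following model.

\begin{defi}[reduced map]\label{defi_red}
The \emph{reduced map} with rates $\nu_0,\dots,\nu_m\in(0,1)$ and functions $\phi_0,\dots,\phi_m\colon\R\to\R$ is the map $R$ of $\R^{2m+2}$ given by
\[
u_k'=v_k+\sum_{l=0}^m\phi_l(u_l)\,,\qquad v_k'=v_k-\nu_ku_k\,,\qquad k=0,\dots,m\,.
\]
\end{defi}

The populations will have two roles.
\begin{itemize}
\item Population $0$ is a \emph{pacemaker}. It draws almost every orbit close to one cycle of long period $p$.
\item Populations $1,\dots,m$ form a \emph{memory}. Each of them takes $p$ different values along the cycle, so each function $\phi_k$ can act differently at each phase. One turn of the cycle then executes a prescribed list of operations on the deviation from the cycle.
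\end{itemize}

Throughout, smooth means $C^\infty$, $|\cdot|$ is the maximum norm on $\R^n$, and $Q^n=[-1,1]^n$. Derivatives are measured as multilinear maps for this norm, which makes our estimates independent of $N$. We write $(F\oplus0)(\xi,\zeta)=(F(\xi),0)$. A \emph{full orbit} is an orbit indexed by $\Z$, and a \emph{null set} is a set of zero Lebesgue measure.

The map $T$ is real-analytic, and $\det DT\to\prod_j\mu_j\neq0$ as all $x_j\to\infty$. Its critical set is thus null, and so \emph{preimages of null sets under $T$ are null}.

\section{Global realization of dynamics under cross-coupling}\label{sec_theo}

\subsection{Boundedness and recurrence}
Put
\[
A_\nu(k)=\begin{pmatrix}k&1\\-\nu&1\end{pmatrix},\qquad A_\nu=A_\nu(0)\,,\qquad \mathbf e=\begin{pmatrix}1\\0\end{pmatrix}.
\]
The matrix $A_\nu(k)$ has trace $1+k$ and determinant $k+\nu$, so its spectral radius is less than $1$ for $0\le k<1-\nu$. Fix a compact interval $J_0\subset(0,1)$ with nonempty interior. There are $c_0\ge1$ and $\theta<1$ such that $\|\mathbf A^n\|\le c_0\theta^n$ for every block diagonal matrix $\mathbf A$ with blocks $A_\nu$, $\nu\in J_0$. With $c_1=c_0/(1-\theta)$, a solution of $Y_{n+1}=\mathbf AY_n+e_n$ satisfies
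\begin{equation}\label{eq_iss}
|Y_n|\le c_0\theta^n|Y_0|+c_1\sup|e_i|\,,\qquad n\ge0\,.
\end{equation}
In particular, a bounded solution indexed by $\Z$ satisfies $\sup|Y_n|\le c_1\sup|e_n|$. This is the estimate behind Ortega's absorbing set in \cite{Disca}.

Let $R$ be a continuous map with $R-\mathbf A$ bounded. A \emph{$\delta$-pseudo-orbit} is a sequence with $|X_{n+1}-R(X_n)|\le\delta$. The \emph{chain recurrent set} $\CR(R)$ consists of the points that lie on a periodic $\delta$-pseudo-orbit for every $\delta>0$. By \eqref{eq_iss} all recurrence takes place in a compact set, so the following standard facts apply \cite{Akin}.
\begin{enumerate}[label=(C\arabic*)]
\item $\CR(R)$ is compact, and each of its points lies on a full orbit contained in $\CR(R)$.
\item For every neighborhood $U$ of $\CR(R)$ there is $\delta>0$ such that every forward $\delta$-pseudo-orbit eventually stays in $U$. In particular $\CR(R')\subset U$ if $\sup|R'-R|<\delta/2$.
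\item If $\Sigma$ is a finite set of fixed points of $R^p$, and a continuous function $V$ satisfies $V\circ R^p>V$ on $\CR(R)\setminus\Sigma$, then $\CR(R)=\Sigma$.
\end{enumerate}

The next lemma lets us switch off a feedback without creating recurrence, provided we do it slowly on a logarithmic scale.

\begin{lem}\label{lem_cut}
Let $(k_n)$ be a periodic real sequence. Suppose that, for every $t\in[0,1]$, the product of the matrices $A_\nu(tk_n)$ over one period has spectral radius less than $1$. Then there are $\beta,c>0$ with the following property. If $\vartheta\colon[0,\infty)\to[0,1]$ is smooth and $|w\vartheta'(w)|\le\beta$ for all $w$, every bounded solution of
\[
u_{n+1}=v_n+\vartheta(|u_n|)k_nu_n+e_n\,,\qquad v_{n+1}=v_n-\nu u_n\,,\qquad n\in\Z\,,
\]
satisfies $\sup|(u_n,v_n)|\le c\sup|e_n|$.
\end{lem}
\begin{proof}
By compactness of $[0,1]$, the estimate holds with one constant $c/2$ for all constant functions $\vartheta\equiv t$. Let $M=\sup|(u_n,v_n)|$. For $0<|u|\le M$,
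\[
|\vartheta(|u|)-\vartheta(M)|\,|u|\le\beta|u|\log(M/|u|)\le\beta M\,.
\]
Applying the estimate with $t=\vartheta(M)$ gives $M\le\frac c2(\beta M\max|k_n|+\sup|e_n|)$. It suffices to take $c\beta\max|k_n|\le1$.
\end{proof}

Functions $\vartheta$ that pass from $0$ to $1$, or from $1$ to $0$, with $|w\vartheta'|\le\beta$ exist on any interval whose endpoints have ratio $e^{2/\beta}$.

\subsection{The main theorem}
A nonempty compact set $K$ is a \emph{trapping region} of $F$ if $F(K)\subset\intr K$.

\begin{defi}[global realization]\label{defi_real}
Let $F\colon\R^d\to\R^d$ be smooth, with trapping region $K$, and put $B=K\times Q^{2N-d}$. The network $T$ \emph{globally realizes} $(F,K)$ with period $p$ and accuracy $(r,\varepsilon)$ if there is an affine isomorphism $h$ of $\R^{2N}$ such that:
\begin{enumerate}[label=(\roman*)]
\item the sets $T^n(h(B))$, $0\le n<p$, are pairwise disjoint, and the first return map $G=h^{-1}\circ T^p\circ h$ satisfies
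\[
G(B)\subset\intr B\,,\qquad \|G-F\oplus0\|_{C^r(B)}<\varepsilon\,;
\]
\item the orbit of Lebesgue-almost every point of $\R^{2N}$ enters $h(\intr B)$.
\end{enumerate}
\end{defi}

\begin{theo}\label{theo_main}
Let $J\subset(0,1)$ be a nonempty open interval, let $F\colon\R^d\to\R^d$ be a smooth map with trapping region $K$, and let $r\ge1$ be an integer and $\varepsilon>0$. There exist $p\in\mathbb N$, $a>0$ and a smooth compactly supported probability density $\mathcal P$ on $J\times\R$ with the following property.

Let the pairs $(\mu_j,\sigma_j)$, $j\ge1$, be drawn independently from $\mathcal P$. Almost surely, for every sufficiently large $N$, the network \eqref{mapN} with $\alpha_1=\dots=\alpha_N=a/N$ globally realizes $(F,K)$ with period $p$ and accuracy $(r,\varepsilon)$. So does every network whose $3N$ parameters are sufficiently close to these.
\end{theo}

In particular, for every large $N$ the conclusion holds on a nonempty open set of parameters. The map $F$ need not be invertible.

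\begin{rem}
The network has exactly one fixed point, since the slow equations force $x_j=\sigma_j$. If $F$ has two hyperbolic fixed points in $\intr K$ and $\varepsilon$ is small, this forces $p>1$, and then the fixed point of $T$ never enters $h(B)$. Thus neither the iterate nor the word ``almost'' can be removed from Definition \ref{defi_real}.
\end{rem}

We build the memory and the pacemaker separately, join them in one reduced map, and then pass to the network. From now on $J_0\subset J$.

\subsection{The memory}
Let $m=d+1$ and fix distinct transcendental numbers $\nu_1,\dots,\nu_m\in\intr J_0$. On $\R^{2m}$, with coordinates $Y=(u_1,v_1,\dots,u_m,v_m)$, put
\[
A=\diag(A_{\nu_1},\dots,A_{\nu_m})\,,\qquad b=(1,0,\dots,1,0)^{\top},\qquad \ell Y=u_1+\dots+u_m\,.
\]
An \emph{instruction} is a map
\begin{equation}\label{eq_instr}
E(Y)=AY+b\sum_{k=1}^m\psi_k(u_k)
\end{equation}
with smooth functions $\psi_k$; the sum is its \emph{input}. A \emph{program} is a finite composition of instructions. It is \emph{compact} if all its functions $\psi_k$ have compact support. By cutting off these functions, any program can be made compact without changing it on a given bounded set.

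\begin{lem}\label{lem_lin}
Every real $2m\times2m$ matrix is a finite product of matrices $A+c\,b\ell$, $c\in\R$. In particular, every linear map is a program.
\end{lem}

The proof is in \ref{sec_app}.

\begin{lem}\label{lem_prog}
Suppose that $F(Q^d)\subset\intr Q^d$. For arbitrarily large $p$ there is a compact program $\mathcal G=E_{p-1}\circ\dots\circ E_0$ such that $\|\mathcal G-F\oplus0\|_{C^r(Q^{2m})}<\varepsilon$ and every bounded full orbit of $\mathcal G$ lies in $\intr Q^{2m}$.
\end{lem}
\begin{proof}
\step1 We show that $F_1\oplus0$ is a program for every polynomial map $F_1$ of $\R^d$. By Lemma \ref{lem_lin}, the map $Y\mapsto Y+A^{-1}b\,\psi(u_1)$ is a program for every smooth $\psi$. The $u_1$-coordinate of $A^{-1}b$ is $1/\nu_1\ne0$. Conjugating by linear maps, we can therefore apply any smooth function to any one coordinate and leave the others unchanged.

Powers of linear forms span the polynomials, so $F_1(\xi)=\sum_i(\lambda_i\xi)^{n_i}z_i$ with linear forms $\lambda_i$ and vectors $z_i\in\R^d$. Write $Y=(\xi,\zeta,t,t')\in\R^d\times\R^d\times\R\times\R$. First replace $\zeta$ by $0$. Then, for each $i$, replace $t$ by $\lambda_i\xi$, next $t$ by $t^{n_i}$, and next $\zeta$ by $\zeta+tz_i$. Finally apply $(\xi,\zeta,t,t')\mapsto(\zeta,0,0,0)$. The result is $F_1\oplus0$.

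\step2 Let $H$ be a compact program that equals the identity on $2Q^{2m}$, let $M$ bound its inputs, and put $\rho=c_1M+2$. Multiplying $F$ by a cutoff equal to $1$ near $Q^d$, we may assume that $F(\R^d)$ lies in a compact subset of $\intr Q^d$. Choose a polynomial map $F_1$ that is $\varepsilon$-close to $F$ in $C^r(\rho Q^d)$ and maps $\rho Q^d$ into $\intr Q^d$. Let $H_1$ be a compact program that equals $F_1\oplus0$ on $\rho Q^{2m}$, and set
\[
\mathcal G=H_1\circ H^q\,.
\]
Near $Q^{2m}$ we have $\mathcal G=F_1\oplus0$. The inputs of $\mathcal G$ have a bound $M'$ that does not depend on $q$. Hence every bounded full orbit $(Y_i)$ of $\mathcal G$ satisfies $|Y_i|\le c_1M'$. For large $q$, \eqref{eq_iss} gives $|H^q(Y_i)|\le c_0\theta^qc_1M'+c_1M\le\rho$. Therefore $Y_{i+1}\in\intr Q^{2m}$ for all $i$.
\end{proof}

\subsection{The pacemaker}
For every large $p$ there is an integer $l$ coprime to $p$ such that
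\begin{equation}\label{eq_nu0}
\omega=2\pi l/p\,,\qquad \nu_0=2-2\cos\omega\in\intr J_0\,,
\end{equation}
because the reduced fractions with denominator $p$ become dense as $p\to\infty$. The number $\nu_0$ is algebraic, so it differs from $\nu_1,\dots,\nu_m$.

\begin{lem}\label{lem_clock}
Let $p\ge5$ and let $\nu_0$ be as in \eqref{eq_nu0}. There is a smooth compactly supported $\phi_0$ such that the reduced map $R_0$ with functions $(\phi_0,0,\dots,0)$ has the following properties.
\begin{enumerate}[label=(\alph*)]
\item $\CR(R_0)=\Sigma\cup\Gamma$, where $\Gamma=\{\bar X_n\}_{n\in\Z/p\Z}$ is an orbit of period $p$, and $\Sigma$ consists of the fixed point $0$ and another orbit of period $p$. Both orbits in $\Sigma$ are hyperbolic and have a multiplier outside the unit circle.
\item $\phi_0$ is constant near each number $u_0(\bar X_n)$.
\item For each $k\ge1$, the $p$ numbers $u_k(\bar X_n)$ are distinct, and differ from all values of $u_k$ on $\Sigma$.
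\end{enumerate}
\end{lem}
\begin{proof}
Write $\nu=\nu_0$ and $S_\phi(u,v)=(v+\phi(u),v-\nu u)$.

\step1 We construct the periodic orbits by averaging. The matrix $L=A_\nu(1-\nu)$ has eigenvalues $e^{\pm i\omega}$. Choose a complex coordinate $Z$ on the plane such that $u=\re Z$ and $L$ is multiplication by $e^{i\omega}$. The vector $L^{-1}\mathbf e=(1,\nu)^\top$ has coordinate $1+i\tau$ for some real $\tau$. For $\phi(u)=(1-\nu)u+sP'(u)$, with $s>0$ small, we get
\[
S_\phi(Z)=e^{i\omega}\big(Z+s(1+i\tau)P'(\re Z)\big)\,.
\]
Since $L^p=I$, it follows that
\begin{equation}\label{eq_avg}
S_\phi^p(Z)=Z+s(1+i\tau)\nabla V(Z)+O(s^2)\,,\qquad V(Z)=\sum_{n=0}^{p-1}P\big(\re(e^{in\omega}Z)\big)\,.
\end{equation}

We take $P(u)=\int_0^uw\kappa(w)\,dw+\eta P_1(u)$, with $\eta\ne0$ small. Here $\kappa$ is smooth, even and nonincreasing on $[0,\infty)$, with $\kappa(u)=1-u^2$ for $|u|\le2$ and $\kappa(u)=-4$ for $|u|\ge3$. The function $P_1$ is smooth, is supported in $[-3,3]$, and equals $u^p$ on $[-2,2]$. The error in \eqref{eq_avg} is then $O(s^2)$ in $C^1$ on compact sets and $O(s^2|Z|)$ on the whole plane, and $D^2V$ is bounded.

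For $Z=\rho e^{i\varphi}$ with $\rho\le2$, using $p\ge5$, we find
\[
V=p\Big(\frac{\rho^2}4-\frac{3\rho^4}{32}\Big)+\eta\,p\,2^{1-p}\rho^p(\cos p\varphi+\mathrm{const})\,.
\]
When $\eta=0$, the function $\rho^{-1}\partial_\rho V$ is nonincreasing in $\rho$ on $(0,\infty)$ and equals $-p$ at $\rho=2$. So for small $\eta$ we have $\partial_\rho V\le-p\rho/2$ for all $\rho\ge2$. The critical points of $V$ are thus a minimum at $0$ and one further point on each ray $\varphi=j\pi/p$, $j\in\Z/2p\Z$. They are nondegenerate. The moduli of the nonzero ones tend to $\rho_*=2/\sqrt3$ as $\eta\to0$, and they are maxima for one parity of $j$ and saddles for the other. We choose the sign of $\eta$ so that no maximum lies on the imaginary axis.

For a symmetric map $H$ of the plane,
\begin{equation}\label{eq_trdet}
\operatorname{tr}\big((1+i\tau)H\big)=\operatorname{tr}H\,,\qquad \det\big((1+i\tau)H\big)=(1+\tau^2)\det H\,.
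\end{equation}
Hence, for small $s$, the critical points continue to hyperbolic fixed points of $S_\phi^p$ at distance $O(s)$. They form three orbits of $S_\phi$: a source at $0$, a saddle of period $p$, and a sink $\{\bar Z_n\}$ of period $p$. Put $\bar u_n=\re\bar Z_n$. The equality $\cos(j\pi/p)=\cos(j'\pi/p)$ forces $j\equiv j'\pmod2$. So, taking first $\eta$ and then $s$ small, the numbers $\bar u_n$ differ from the values of $u$ on the saddle and from $0$.

Compose $V$ with a diffeomorphism that is $O(s)$-close to the identity in $C^2$ and equals it outside a compact set, so that the resulting function $V_s$ has exactly these $2p+1$ fixed points as its critical points. The difference $S^p_\phi(Z)-Z-s(1+i\tau)\nabla V_s(Z)$ vanishes at them and obeys the same bounds as the error in \eqref{eq_avg}. By nondegeneracy and the linear growth of $|\nabla V|$, it is $O(s^2|\nabla V_s|)$ everywhere. Therefore
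\begin{equation}\label{eq_lyap}
V_s\circ S_\phi^p-V_s=s\big(1+O(s)\big)|\nabla V_s|^2\,.
\end{equation}

\step2 We make the support compact. Write $\phi(u)=k_\infty u+e(u)$, where $k_\infty=1-\nu-4s\in(0,1-\nu)$ and $e$ has compact support. Lemma \ref{lem_cut} applies to the constant sequence $k_\infty$. Take $\vartheta$ as in that lemma, equal to $1$ on $[0,3+c\sup|e|]$ and to $0$ near infinity, and put
\[
\phi_*(u)=\vartheta(|u|)k_\infty u+e(u)\,.
\]
All bounded full orbits of $S_{\phi_*}$ stay in the region where $\phi_*=\phi$. By (C1), (C3) and \eqref{eq_lyap}, $\CR(S_{\phi_*})$ consists of the three orbits above.

\step3 We flatten the function at the sink. Put $k_n=\phi'(\bar u_n)=1-\nu+sP''(\bar u_n)$. We claim that $(k_n)$ satisfies the hypothesis of Lemma \ref{lem_cut} if $s$ is small. Let $Z_*$ be the maximum of $V$ near $\bar Z_0$. For $t$ near $1$, the computation leading to \eqref{eq_avg} shows that the product over one period is
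\[
I+(1+i\tau)\Big[sD^2V(Z_*)-(1-t)(1-\nu)\frac p2\,I\Big]+O\big((s+1-t)^2\big)\,.
\]
The bracket divided by $s+1-t$ ranges over a compact set of negative definite matrices. By \eqref{eq_trdet}, there is $\delta_1>0$ such that the product has spectral radius less than $1$ whenever $s+1-t\le\delta_1$. For $t\le1-\delta_1/2$ and $s$ small, the product is close to $A_\nu(t(1-\nu))^p$, whose spectral radius is bounded away from $1$. This proves the claim.

Now take $\vartheta$ as in Lemma \ref{lem_cut}, equal to $0$ near $0$ and to $1$ on $[\delta,\infty)$. For small $\delta$, define $\phi_0$ by
\[
\phi_0(\bar u_n+w)=\phi(\bar u_n)+\vartheta(|w|)\big(\phi(\bar u_n+w)-\phi(\bar u_n)\big)\,,\qquad|w|\le\delta\,,
\]
and by $\phi_0=\phi_*$ elsewhere. This is consistent if some $\bar u_n$ coincide, and it gives (b).

Along an orbit of $S_{\phi_0}$ that stays near the sink, the deviation from the sink solves the recursion of Lemma \ref{lem_cut}, with $e_n$ quadratically small uniformly in $\delta$. So the sink is the only full orbit in a neighborhood of it that does not depend on $\delta$. The source and the saddle are also the only full orbits in fixed neighborhoods, since they are hyperbolic and the map is unchanged near them. Finally, $\phi_0\to\phi_*$ uniformly as $\delta\to0$. By (C1) and (C2), for small $\delta$ the set $\CR(S_{\phi_0})$ still consists of the three orbits.

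\step4 We add the memory. Under $R_0$ it obeys $Y'=AY+b\,\phi_0(u_0)$. Over each periodic orbit of $S_{\phi_0}$ this recursion has a unique bounded solution on $\Z$, which is periodic, and the additional multipliers lie inside the unit circle. Together with (C1) this gives (a).

Put $z=e^{i\omega}$. The periodic response of $u_k$ to the input $z^n$ is $H_kz^n$, where
\[
H_k=\frac{z-1}{z^2-z+\nu_k}\,.
\]
As $s\to0$ and then $\eta\to0$, the values of $u_k$ on the two orbits of period $p$ therefore tend to
\begin{equation}\label{eq_values}
(1-\nu)\rho_*|H_k|\cos(\arg H_k+j\pi/p)\,,\qquad j\in\Z/2p\Z\,.
\end{equation}
Since $\operatorname{Im}(z^2-z)=(1-\nu)\sin\omega\ne0$, the ratio $H_k/\overline{H_k}$ is a nonconstant M\"obius function of $\nu_k$ with algebraic coefficients. It is transcendental, so $\arg H_k\notin\pi\mathbb Q$. Hence the $2p$ numbers \eqref{eq_values} are distinct and nonzero, and (c) holds if $\eta$ and $s$ were chosen small enough.
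\end{proof}

\subsection{A reduced map with prescribed global dynamics}

\begin{prop}\label{prop_red}
Suppose that $F(Q^d)\subset\intr Q^d$, and put $Q=Q^{2m+2}$. There are an integer $p$ with $c_0\theta^p<\varepsilon$, a reduced map $R$ with distinct rates in $\intr J_0$ and smooth compactly supported functions, and an affine isomorphism $h_0$ of $\R^{2m+2}$, such that:
\begin{enumerate}[label=(\alph*)]
\item $\|h_0^{-1}\circ R^p\circ h_0-F\oplus0\|_{C^r(Q)}<\varepsilon$, and the sets $R^n(h_0(Q))$, $0\le n<p$, are pairwise disjoint;
\item $\CR(R)=\Sigma\cup\mathcal K$, where $\Sigma$ is as in Lemma \ref{lem_clock}(a), $\mathcal K$ is compact, and the orbit of every point of $\mathcal K$ enters $h_0(\intr Q)$.
\end{enumerate}
\end{prop}
\begin{proof}
Take $\mathcal G=E_{p-1}\circ\dots\circ E_0$ from Lemma \ref{lem_prog}, with $p$ so large that $c_0\theta^p<\varepsilon/2$ and Lemma \ref{lem_clock} applies. Let $\psi_{k,n}$ be the functions of $E_n$, let $\Psi_n$ be its input, and let $M'$ bound all inputs. Keep $\phi_0$ from Lemma \ref{lem_clock} and, for small $\delta>0$, set
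\[
\phi_k(u)=\delta\sum_{n=0}^{p-1}\psi_{k,n}\Big(\frac{u-u_k(\bar X_n)}\delta\Big)\,,\qquad k=1,\dots,m\,.
\]
Let $R$ be the resulting reduced map. Then $R\to R_0$ uniformly as $\delta\to0$. By Lemma \ref{lem_clock}(b),(c), there is $\rho>0$ with the following two properties for all small $\delta$. First, $R=R_0$ within distance $\rho$ of $\Sigma$. Second, if $Y\in\R^{2m}$ denotes the memory coordinates and $Z\in\R^2$ the pacemaker coordinates, then
\begin{equation}\label{eq_local}
R\big(\bar X_n+\delta(Y,Z)\big)=\bar X_{n+1}+\delta\big(E_n(Y),\,A_{\nu_0}Z+\Psi_n(Y)\mathbf e\big)
\end{equation}
whenever $|\delta(Y,Z)|\le\rho$.

The composition of the $p$ rescaled maps in \eqref{eq_local} has the form
\[
(Y,Z)\mapsto\big(\mathcal G(Y),\,A_{\nu_0}^pZ+\Xi(Y)\big)\,,
\]
with $\Xi$ smooth and independent of $\delta$. Choose $\Lambda>c_1M'$ with $\|\Xi\|_{C^r(Q^{2m})}<\Lambda\varepsilon/2$, and put $h_0(Y,Z)=\bar X_0+\delta(Y,\Lambda Z)$. For small $\delta$ this gives (a).

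By (C1) and (C2), for small $\delta$ every point of $\CR(R)$ lies on a full orbit that closely follows one of the three periodic orbits of $R_0$. If it follows an orbit in $\Sigma$, it equals that orbit, by hyperbolicity. If it follows $\Gamma$, it is governed by \eqref{eq_local}. Then $|Z|\le c_1M'<\Lambda$ at all times, and at phase $0$ we have $Y\in\intr Q^{2m}$ by Lemma \ref{lem_prog}. This gives (b).
\end{proof}

\subsection{Proof of Theorem \ref{theo_main}}
In Steps 1--4 we assume $K=Q^d$. We may assume that $\varepsilon$ is less than $1$ and less than the distance from $F(Q^d)$ to $\partial Q^d$. Take $p$, $R$ and $h_0$ from Proposition \ref{prop_red}, applied with $\varepsilon/2$.

\step1 We prove a stability statement that is uniform in the dimension. We claim that there are $L_0,\delta_0>0$ with the following property. Let $\mathbf A$ be a block diagonal matrix of any size with blocks among the $A_{\nu_k}$. Suppose that in some affine coordinates $(X,W)$, with $X\in\R^{2m+2}$, a network $T$ satisfies, for some $L\ge L_0$:
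\begin{enumerate}[label=(S\arabic*)]
\item every orbit eventually stays in $\{|X|\le L,\ |W|<1\}$;
\item $\|T-R\times\mathbf A\|_{C^r}\le\delta_0$ on $\{|X|\le L,\ |W|\le L_0\}$.
\end{enumerate}
Then $T$ globally realizes $(F,Q^d)$, with $h=h_0\times\mathrm{id}$.

Let $\Omega$ be the set of $(X,W)$ such that $|W|\le1$ and $X$ lies in $h_0(Q)$ or within distance $1$ of $\Sigma$. Choose $L_0$ so that $\Omega$ and its first $p$ images under $R\times\mathbf A$ lie in the ball of radius $L_0-1$. The derivatives of $R\times\mathbf A$ are bounded independently of the size of $\mathbf A$. So (S2) implies that $T^n$ is $O(\delta_0)$-close to $R^n\times\mathbf A^n$ in $C^r(\Omega)$ for $n\le p$. Since $\|\mathbf A^p\|<\varepsilon/2$, property (i) of Definition \ref{defi_real} follows for small $\delta_0$.

For (ii), choose a neighborhood $U_1$ of $\mathcal K$ such that, for small $\delta_0$, every $\delta_0$-pseudo-orbit of $R$ starting in $U_1$ enters $h_0(\intr Q)$. This is possible by compactness. Let $U_2$ be a union of small balls around the points of $\Sigma$. By (S1) and (S2), the $X$-component of every orbit of $T$ is eventually a $\delta_0$-pseudo-orbit of $R$. By (C2) it eventually stays in $U_1\cup U_2$. So either the orbit enters $h(\intr B)$, or its $X$-component eventually follows one of the orbits in $\Sigma$.

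In the second case the orbit hits one of the closed sets
\[
\mathcal Z_P=\{z\colon T^{pi}(z)\in B_P\times\{|W|\le1\}\ \text{for all } i\ge0\}\,,\qquad P\in\Sigma\,,
\]
where $B_P$ is the small closed ball around $P$. Let $E^u\oplus E^s$ be the hyperbolic splitting of $DR^p(P)$, with adapted norms; here $E^u\neq0$. On the convex set $B_P\times\{|W|\le1\}$, the derivative $DT^p$ is as close as we wish to $DR^p(P)\times\mathbf A^p$. Therefore, if the difference of two points of this set lies in the cone $\|X^u\|\ge\max(\|X^s\|,|W|)$, so does the difference of their images under $T^p$, and $\|X^u\|$ grows by a definite factor. It follows that $\mathcal Z_P$ meets each affine plane parallel to $E^u$ in at most one point. By Fubini's theorem $\mathcal Z_P$ is null, and so are its preimages under the iterates of $T$. This proves the claim.

\step2 We produce the functions $\phi_k$ from positive superpositions of translates of $f$, up to additive constants. The Fourier transform $\hat f(t)=\pi e^{-|t|}$ never vanishes. Truncating $\hat\phi_k$ to a large interval and dividing by $\hat f$, we obtain a bounded smooth real function $w_k^0$ such that
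\[
\Big\|\int f(\cdot+\sigma)w_k^0(\sigma)\,d\sigma-\phi_k\Big\|_{C^r(\R)}<\frac{\delta_0}{2m+2}\,.
\]
Put
\[
C_k=\pi(1+\sup|w^0_k|)\,,\qquad C=\sum_kC_k\,,\qquad L=\max\{L_0,\ c_1(C+1)+1\}\,.
\]
Let $w_k$ be the positive function $w^0_k+C_k/\pi$ multiplied by a smooth compactly supported cutoff with values in $[0,1]$, equal to $1$ on a very large interval. Set $\Phi_k=\int f(\cdot+\sigma)w_k(\sigma)\,d\sigma$. Since $\int f=\pi$ and the derivatives of $f$ are integrable,
\begin{equation}\label{eq_Phi}
|\Phi_k-C_k|\le C_k\ \text{ on }\R\,,\qquad \|\Phi_k-C_k-\phi_k\|_{C^r([-L,L])}<\frac{\delta_0}{2m+2}\,.
\end{equation}
It is essential that $C$ and $L$ were fixed before the cutoff. Let $a=\sum_k\int w_k$, and let $\tilde R$ be the reduced map with functions $\Phi_k-C_k$. Then $\|\tilde R-R\|_{C^r}\le\delta_0/2$ on $\{|X|\le L\}$.

\step3 We compare the network with $\tilde R$. Suppose that the neurons are divided into nonempty groups $I_0,\dots,I_m$ such that
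\begin{equation}\label{eq_H}
\begin{gathered}
|\mu_j-\nu_k|<\delta\quad(j\in I_k)\,,\qquad 0<\alpha_j<\delta\,,\qquad\sum_j\alpha_j<a+1\,,\\
\Big\|\sum_{j\in I_k}\alpha_jf(\cdot+\sigma_j)-\Phi_k\Big\|_{C^r(\R)}<\delta\,.
\end{gathered}
\end{equation}
We show that (S1) and (S2) hold if $\delta$ is small, independently of $N$. In particular, we take $\delta$ so small that the intervals $[\nu_k-\delta,\nu_k+\delta]$ are disjoint and lie in $J_0$.

Use the variables \eqref{mapU}, with the constant $C$ of Step 2. Choose one neuron $j_k\in I_k$ for each $k$, and let $X$ collect the pairs $(u_{j_k},v_{j_k})$. Let $D$ collect the differences $(u_j-u_{j_k},v_j-v_{j_k})$ for the other $j\in I_k$. Then
\begin{equation}\label{eq_split}
T(X,D)=\big(\tilde R(X)+\mathcal N(X,D)+\mathcal E_1(X,D),\ \mathbf AD+\mathcal E_2(X,D)\big)\,.
\end{equation}
Here $\mathbf A$ has a block $A_{\nu_k}$ for each difference in group $k$. The $v$-components of $\mathcal N$ vanish, and each $u$-component equals
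\[
\sum_k\sum_{j\in I_k}\alpha_j\big[f(u_j+\sigma_j)-f(u_{j_k}+\sigma_j)\big]\,.
\]
Thus $\mathcal N(X,0)=0$, and the derivatives of $\mathcal N$ up to order $r+1$ are bounded in terms of $a$ and $r$ only. The terms $\mathcal E_1,\mathcal E_2$ collect the missing self-interactions, the errors $(\mu_j-\nu_k)u_j$, and the error in the last line of \eqref{eq_H}. They are $O(\delta)$ in $C^r$ on every fixed ball, uniformly in $N$.

Put $D=\sqrt\delta\,W$. In the coordinates $(X,W)$, the map \eqref{eq_split} is $O(\sqrt\delta)$-close to $\tilde R\times\mathbf A$ in $C^r$ on every fixed ball. This gives (S2).

For (S1) we apply \eqref{eq_iss} three times. By \eqref{mapU}, every orbit eventually satisfies $|(u_j,v_j)|\le c_1(C+a+1)+1$ for all $j$. From then on $\mathcal E_1,\mathcal E_2=O(\delta)$, so eventually $D=O(\delta)$ and $|W|<1$. From then on $X'=\tilde R(X)+O(\delta)$. By \eqref{eq_Phi} the nonlinear part of $\tilde R$ is bounded by $C$, so eventually $|X|\le c_1(C+1)+1\le L$.

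\step4 We choose the distribution. Let $\chi_k$ be a smooth probability density supported in $(\nu_k-\delta,\nu_k+\delta)$, and put
\[
\mathcal P(\mu,\sigma)=\frac1a\sum_{k=0}^m\chi_k(\mu)w_k(\sigma)\,.
\]
Assign each neuron to the group determined by its rate. The strong law of large numbers, in the separable Banach space of $C^r$ functions that vanish at infinity together with their derivatives, shows that almost surely
\[
\frac aN\sum_{j\in I_k,\ j\le N}f(\cdot+\sigma_j)\longrightarrow\Phi_k\,.
\]
So \eqref{eq_H} holds for all large $N$. It is an open condition on the parameters. This proves the theorem for $K=Q^d$, in every dimension $d$.

\step5 We treat a general trapping region by adding one variable that resets the orbits outside $K$. An affine change of coordinates alters $C^r$ norms only by a fixed factor, so we may assume $0\in\intr K$ and $K\subset\frac12Q^d$. Choose a compact neighborhood $K_1$ of $K$ with $F(K_1)\subset\intr K$. Modifying $F$ outside $K_1$, we may assume that $F(\R^d)\subset\frac34Q^d$ and $\Lip F<\infty$. Choose three smooth functions:
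\begin{itemize}
\item $\chi\colon\R^d\to[0,1]$, equal to $0$ near $K$ and to $1$ outside $K_1$;
\item $\beta\colon\R\to[0,\frac34]$, supported in $(\frac38,\frac58)$ and equal to $\frac34$ near $\frac12$, such that $\{\frac14\le\beta\le\frac23\}$ consists of two intervals $I_-<\frac12<I_+$ on which $|\beta'|\ge\Lip F+4$;
\item $\gamma\colon\R\to[0,1]$, which passes from $1$ to $0$ inside the interval around $\frac12$ where $\beta=\frac34$, and is constant on either side of it.
\end{itemize}
The map
\[
\hat F(\xi,t)=\Big(\gamma(t)F(\xi),\ \beta(t)+\big(\tfrac34-\beta(t)\big)\gamma(t)\chi(\xi)\Big)
\]
sends $Q^{d+1}$ into its interior. Apply the case already proved to $\hat F$, with a very small accuracy $\hat\varepsilon$, and let $G$ be the return map on $Q^{2N}$. Put $\hat B=K\times[-\frac14,\frac14]\times Q^{2N-d-1}$. Near $\hat B$ we have $\hat F\oplus0=F\oplus0$. After rescaling $t$ by the factor $4$, property (i) holds for $(F,K)$. It remains to show that almost every $G$-orbit in $Q^{2N}$ enters $\intr\hat B$.

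Every value of $\hat F$ either has first component in $F(K_1)\cup\{0\}$ or has second component $\frac34$. Moreover, $G$ sends a point into $\intr\hat B$ if $t\ge\frac58$, or if $\xi\in K$ and $t\le\frac38$. So an orbit that avoids $\intr\hat B$ has $\xi\in K$ and $\frac38<t<\frac58$ from time $1$ on. For $\xi\in K$ the next value of $t$ is within $\hat\varepsilon$ of $\beta(t)$, so in fact $t\in I_-\cup I_+$ from time $1$ on.

Let $\mathcal Z$ be the closed set of points whose whole forward orbit has $\xi\in K$ and $t\in I_-\cup I_+$. There $\hat F$ equals $(F(\xi),\beta(t))$ over $I_-$ and $(0,\beta(t))$ over $I_+$, while $G-\hat F\oplus0$ is $\hat\varepsilon$-Lipschitz. If two such points lie over the same interval and $|\Delta t|$ is the largest component of their difference, the same component is largest for their images, and it is at least tripled. So the intersection of $\mathcal Z$ with a line parallel to the $t$-axis is covered by $2^n$ sets of diameter at most $2\cdot3^{-n}$, for every $n$. By Fubini's theorem $\mathcal Z$ is null, and so are its preimages. This proves (ii). \qed

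\section{Global strange attractors}\label{sec_attr}
Let $g$ be a diffeomorphism of a closed manifold $M$. A \emph{hyperbolic attractor} is a transitive hyperbolic set $\Lambda=\bigcap_{i\ge0}g^i(U)$, where $U$ is compact and $g(U)\subset\intr U$. A point is \emph{generic} for a measure if the time averages of all continuous functions along its orbit converge to their integrals. The Hausdorff dimension $\dim_H\mathfrak m$ of a probability measure is the infimum of the dimensions of its sets of full measure.

\begin{defi}[Kaplan--Yorke, 1979 \cite{Kaplan}]
Let $\lambda_1\ge\lambda_2\ge\dots$ be the Lyapunov exponents of an ergodic measure, with negative total sum, and let $j$ be the largest index with $\lambda_1+\dots+\lambda_j\ge0$. Its \emph{Kaplan--Yorke dimension} is $d_{KY}=j+(\lambda_1+\dots+\lambda_j)/|\lambda_{j+1}|$.
\end{defi}

We use two known results, valid for $C^2$ diffeomorphisms.

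\begin{theo}[Sinai, Ruelle, Bowen; see {\cite[Chapter 4]{Bowen}}]\label{theo_SRB}
A hyperbolic attractor $\Lambda$ is the support of an ergodic measure, the SRB measure, for which almost every point of $U$ is generic. Its entropy is the sum of its positive Lyapunov exponents. Conversely, a transitive locally maximal hyperbolic set that carries an ergodic measure with this entropy property is an attractor.
\end{theo}

\begin{theo}[Ledrappier--Young, 1985 \cite{LY}; Barreira--Pesin--Schmeling, 1999 \cite{BPS}]\label{theo_LY}
If $\dim M=n$ and the SRB measure $\mathfrak m$ has exponents $\lambda_1\ge\dots\ge\lambda_{n-1}>0>\lambda_n$, then
\[
\dim_H\mathfrak m=n-1+\frac{\lambda_1+\dots+\lambda_{n-1}}{|\lambda_n|}\,.
\]
\end{theo}

\begin{cor}\label{cor_hyp}
Let $\Lambda$ be a hyperbolic attractor of a smooth diffeomorphism $g$ of a closed connected $n$-manifold $M$, with unstable dimension $n_u\ge1$. Let $J\subset(0,1)$ be a nonempty open interval. There are $p$, $a$ and $\mathcal P$ such that the networks described in Theorem \ref{theo_main} have the following properties.
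\begin{enumerate}[label=(\alph*)]
\item There is a compact set $\Lambda_T$ on which $T^p$ is topologically conjugate to $g|_\Lambda$, and the sets $T^i(\Lambda_T)$, $0\le i<p$, are disjoint. Their union $\mathcal A$ attracts Lebesgue-almost every point of $\R^{2N}$.
\item $\mathcal A$ is the support of an ergodic measure $\mathfrak m$ with exactly $n_u$ positive Lyapunov exponents, and Lebesgue-almost every point of $\R^{2N}$ is generic for $\mathfrak m$.
\item If $n_u=n-1$ and $\Lambda\ne M$, then $\dim_H\mathfrak m=d_{KY}\in(n-1,n)$, where $d_{KY}$ is computed from all $2N$ exponents of the network.
\end{enumerate}
\end{cor}
\begin{proof}
\step1 We find an invariant copy of $M$. Embed $M$ in some $\R^d$, let $\pi\colon\mathcal T\to M$ be the projection of a closed tubular neighborhood, and extend $g\circ\pi$ to a smooth map $F$ of $\R^d$. Then $K=\pi^{-1}(U)$ is a trapping region. Apply Theorem \ref{theo_main} with $r=3$ and $\varepsilon$ small. No constant below depends on $N$ or $\varepsilon$.

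Multiply $G-F\oplus0$ by a fixed cutoff in $\xi$ that is supported in $\intr K$ and equals $1$ near $F(K)$. This gives a map $\tilde G$ of $\mathcal T\times Q^{2N-d}$ that equals $G$ near $G(B)$. Regard this domain as a bundle over $M$, with base coordinate $x$ and fiber coordinate $\zeta$. Then $\tilde G=(\tilde G_1,\tilde G_2)$ is $O(\varepsilon)$-close in $C^3$ to $(x,\zeta)\mapsto(g(x),0)$.

We use the graph transform \cite{HPS}. For a section $\varsigma$ in a fixed small $C^3$ ball, the map $g_\varsigma=\tilde G_1(\cdot,\varsigma(\cdot))$ is a diffeomorphism close to $g$. The section $\tilde G_2(\cdot,\varsigma(\cdot))\circ g_\varsigma^{-1}$ has $C^3$ norm $O(\varepsilon)$ and is an $O(\varepsilon)$-Lipschitz function of $\varsigma$ in $C^0$. By the contraction principle and the Arzel\`a--Ascoli theorem, there is an invariant section of $C^2$ norm $O(\varepsilon)$. Its graph $\mathcal M$ carries a $C^2$ diffeomorphism $g_T$ close to $g$. By structural stability \cite{Robinson}, $g_T$ has a hyperbolic attractor in $U$ conjugate to $\Lambda$. Let $\mathfrak m_0$ be its SRB measure. We let $\Lambda_T$ be the image of this attractor under $h$, and put $\mathfrak m=\frac1p\sum_{i<p}T^i_*h_*\mathfrak m_0$.

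\step2 We pass from $\mathcal M$ to the whole space. Shift the fiber coordinate so that $\mathcal M=\{\zeta=0\}$, and write $\tilde G^i(z)=(x_i(z),\zeta_i(z))$. The fiber component of $\tilde G$ now vanishes on $\mathcal M$ and has $C^2$ norm $O(\varepsilon)$. Hence, for a constant $c$, the $C^1$ norms of $\zeta_i$ and of the discrepancy between $x_{i+1}$ and $g_T\circ x_i$ are at most $c(c\varepsilon)^i$. The $C^2$ norm of $g_T^{-i}$ grows at most like $c^i$. For small $\varepsilon$, the maps $g_T^{-i}\circ x_i$ therefore converge in $C^1$ to a map $\Pi$, and the orbit of $z$ is asymptotic to that of $\Pi(z)\in\mathcal M$.

The map $\Pi$ is the identity on $\mathcal M$, so it is a submersion near $\mathcal M$, and there it pulls null sets back to null sets. Every orbit in $B$ approaches the part of $\mathcal M$ over $\intr U$. By Theorem \ref{theo_SRB}, almost every point of $B$ is attracted to the attractor of $g_T$ and is generic for $\mathfrak m_0$. Property (ii) of Definition \ref{defi_real} extends this to almost every point of $\R^{2N}$. The exponents of $G$ are those of $g_T$, together with normal exponents that are at most $\log(c\varepsilon)$ and hence lie below them all. The exponents of $T$ are those of $G$ divided by $p$. This proves (a) and (b).

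\step3 We compute the dimension. Let $\lambda_1\ge\dots\ge\lambda_n$ be the exponents of $g_T$, and put $\lambda_+=\lambda_1+\dots+\lambda_{n-1}>0$. Theorem \ref{theo_LY} gives $\dim_H\mathfrak m_0=n-1+\lambda_+/|\lambda_n|$, so $\lambda_+\le|\lambda_n|$. If equality held, Theorem \ref{theo_SRB} applied to $g_T^{-1}$ would make the attractor a repeller as well. It would then be open and closed in $M$, which is impossible because $\Lambda\ne M$ implies $U\neq M$. Hence $\lambda_+<|\lambda_n|$, the index in the Kaplan--Yorke formula is $n-1$, and $d_{KY}=\dim_H\mathfrak m_0$. Finally, $T$ is locally Lipschitz and cyclically permutes the measures $T^i_*h_*\mathfrak m_0$. So they all have the same dimension, which is that of $\mathfrak m$.
\end{proof}

\begin{rem}
Part (c) applies to the Plykin attractor, and to Smale's DA attractors obtained from automorphisms of the $n$-torus with one contracting eigenvalue \cite{Robinson,Plykin}. So, for every $n\ge2$ and every sufficiently large $N$, an open set of networks has a global strange attractor with $n-1$ positive exponents and $d_{KY}\in(n-1,n)$. These networks have no stable periodic orbit at all, since its basin would have positive measure.
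\end{rem}

\section{Conclusions}\label{sec_concl}
We proved that a large cross-coupled Rulkov network can reproduce any smooth map on a trapping region, up to an iterate and an arbitrarily small $C^r$ error, in a box that captures almost every orbit. Equal weights suffice, and so do rates in any prescribed interval. The dynamics is encoded in the total coupling and in the distribution of rates and currents. For such networks this establishes the picture suggested by the simulations of \cite{Disca}: a global strange attractor, a unique physical measure, and a non-integer Kaplan--Yorke dimension that equals the dimension of that measure.

Three questions remain. First, the existence of a global strange attractor for two neurons, in particular at the parameters simulated in \cite{Disca}, is not decided by our method. Second, the proof gives no useful bound on $N$, $p$ or $a$, and we do not know which global dynamics survive when the total coupling is bounded in advance. Third, our attractors are made of $p$ pieces permuted by the pacemaker. It would be interesting to know which mixing attractors can be global attractors of $T$ itself.

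\appendix
\section{Proof of Lemma \ref{lem_lin}}\label{sec_app}
For pole assignment and nullification by feedbacks of this kind, see \cite{Aeyels,Artstein}. The argument below follows the pattern of the theory of matrix semigroups with interior points \cite{SanMartin}.

Put $n=2m$. For each block, the vectors $\mathbf e,A_{\nu_k}\mathbf e$ span the plane, and the forms $u$ and $u\circ A_{\nu_k}$ span its dual. Different blocks have disjoint spectra, and $A$ is invertible. So any $n$ consecutive vectors $A^ib$ span $\R^n$, and any $n$ consecutive forms $\ell A^j$ span its dual. Also
\[
\ell b=m\ne0\,,\qquad \ell A^{-1}b=\sum_k\nu_k^{-1}\ne0\,.
\]
Thus $P=A^{-1}b\ell/(\ell A^{-1}b)$ is a projection of rank one, and our matrices are $M_t=A(I+tP)$, $t\in\R$. They are invertible for $t\ne-1$. Let $\mathcal S$ be the semigroup generated by the invertible ones.

\step1 We show that $\mathcal S$ has interior points. For a word $w=(t_1,\dots,t_q)$ with $t_i\neq-1$, let $W=M_{t_q}\cdots M_{t_1}$, and let $\mathcal V(w)$ be the span of the matrices $W^{-1}\partial W/\partial t_i$. For the word $w$ followed by $w'$ we have
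\[
\mathcal V(ww')=\mathcal V(w)+W^{-1}\mathcal V(w')W\,.
\]
So the sum $\mathcal V$ of all the spaces $\mathcal V(w)$ satisfies $W^{-1}\mathcal VW=\mathcal V$ for all $W\in\mathcal S$. If $\mathcal V(w)$ has maximal dimension, the same formula gives $W^{-1}\mathcal VW\subset\mathcal V(w)$, that is, $\mathcal V(w)=\mathcal V$.

The space $\mathcal V$ contains $P$ and is invariant under conjugation by $A$ and by $I+tP$. For $Y\in\mathcal V$, the coefficient of $(1+t)^{-1}$ in $(I+tP)^{-1}Y(I+tP)$ is $PY(I-P)$, which therefore lies in $\mathcal V$. Since $PYP\in\R P$, we get $P\mathcal V\subset\mathcal V$. Hence $\mathcal V$ contains all products of the matrices $P_i=A^{-i}PA^i$, $i\in\Z$. As $\ell b\neq0$, the product $P_iP_{i-1}\cdots P_j$ is a nonzero multiple of $A^{-i-1}b\,\ell A^j$ for $i\ge j$. Taking $0\le i<n$ and $-n<j\le0$, we see that $\mathcal V$ is the space of all matrices. So the product map is a submersion at some word.

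\step2 We prove the following statement by induction on $\dim E$. \emph{If a semigroup $\mathcal S\subset GL(E)$ has nonempty interior $\mathcal S^\circ$ and contains $A(I+tP)$ for all $t\neq-1$, where $A$ is invertible and $P$ is a projection of rank one, then $I\in\mathcal S^\circ$.} Note that $\mathcal S\mathcal S^\circ$ and $\mathcal S^\circ\mathcal S$ lie in $\mathcal S^\circ$.

First, $\mathcal S^\circ$ is transitive on nonzero vectors. Fix $x\ne0$. The closure $O$ of $\mathcal S^\circ x$ is invariant under $\mathcal S$ and under all $A(I+tP)$. Let $\Pi\ne\{0\}$ be an affine subspace of maximal dimension in $O$, and suppose $\Pi\ne E$. For $g$ in an open dense subset of $GL(E)$, hence for some $g\in\mathcal S^\circ$, the projection $P$ does not vanish identically on $g\Pi$ and its range is not parallel to $g\Pi$. The points $A(y+tPy)$, $y\in g\Pi$, $t\in\R$, are then dense in an affine subspace of larger dimension, a contradiction. So $O=E$. For $y\neq0$ the open set $(\mathcal S^\circ)^{-1}y$ therefore meets $\mathcal S^\circ x$, which gives $y\in\mathcal S^\circ x$.

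This settles the case $\dim E=1$. Otherwise take $0\ne x\in\ker P$ and $g\in\mathcal S^\circ$ with $gAx=x$. The elements of $\mathcal S^\circ$ that fix $x$ induce an open semigroup in $GL(E/\R x)$. They include $gA(I+tP)$ for $t\ne-1$, and $P$ induces a projection of rank one on the quotient. By induction, some element of $\mathcal S^\circ$ fixes $x$ and acts trivially on $E/\R x$. This element is either $I$ or conjugate to $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)\oplus I$. The latter matrix is the limit, as $q\to\infty$, of the matrices
\[
\begin{pmatrix}\cos(2\pi/q)&1\\-\sin^2(2\pi/q)&\cos(2\pi/q)\end{pmatrix}\oplus I\,,
\]
which have finite order. So $\mathcal S^\circ$ contains an element of finite order, and hence $I$.

\step3 By Steps 1 and 2, $\mathcal S$ contains a neighborhood of $I$, and so every matrix of positive determinant. Since $\det M_t=(1+t)\det A$ takes negative values, $\mathcal S=GL_n(\R)$. Finally, $M_{-1}$ has rank $n-1$, and together with $GL_n(\R)$ it generates all matrices. \qed

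\end{document}
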